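\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\rank}{rank}

\title{Depth Cannot Replace Width: The Sharp Invertibility Threshold\\ of the Neural Tangent Kernel for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For several classes of networks of fixed depth, the Neural Tangent Kernel (NTK) is known to be invertible once the number of parameters slightly exceeds the number $N$ of samples. We show that this principle fails when the depth grows, and we find the law that replaces it. For a ReLU network of width $n$ with Gaussian weights, the NTK has rank $\tilde{\mathcal O}(n^2)$ on every data set, however many layers there are. If the depth $L$ is at least a small power of $n$, there is a sharp threshold at
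$N_*=3\sqrt{2\pi}\,n^2\sqrt{\log n}\,\log\min(L,n)$.
Above it the smallest eigenvalue is exactly zero for all data, and below it the smallest eigenvalue is positive for almost all separated data. We also bound the rank for arbitrary layer widths, and we give tight bounds on the smallest eigenvalue at sublinear width with constants that do not depend on the depth.
\end{abstract}

\section{Introduction}
Let $\sigma(t)=\max(0,t)$. A ReLU network with widths $n_0=d,n_1,\dots,n_{L-1},n_L=1$ and weights $W_l\in\RR^{n_{l-1}\times n_l}$ computes
\begin{equation}\label{eq:net}
f_0(x)=x,\qquad f_l(x)=\sigma(W_l^Tf_{l-1}(x))\quad(l\in[L-1]),\qquad f_L(x)=W_L^Tf_{L-1}(x).
\end{equation}
Given nonzero samples $X=(x_1,\dots,x_N)$, let $J$ be the matrix whose $i$-th row is the gradient of $f_L(x_i)$ with respect to all the weights, with $\sigma'(0)=0$. The empirical NTK matrix \cite{JGH} is $\bar K=JJ^T$. Its smallest eigenvalue at a random initialization drives the usual convergence proofs for gradient descent. If this eigenvalue is zero, then the linearized network, which describes lazy training \cite{COB}, cannot fit generic labels.

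Nguyen, Mondelli and Mont\'ufar \cite{NMM} bounded $\lmin(\bar K)$ from below when one layer, in any position, has $\tilde\Omega(N)$ neurons. Montanari and Zhong \cite{MZ}, for two layers, and Bombari, Amani and Mondelli \cite{BAM}, for deep networks with smooth activations, showed that $\tilde\Omega(N)$ \emph{parameters} are enough. This suggests that the number of parameters decides whether the NTK is invertible. However, the depth is a constant in all of these finite-width results, so one layer already holds a constant fraction of the parameters. The real test is a network of width $n$ and large depth $L$. It has about $Ln^2$ parameters, and with hand-picked weights and biases it memorizes $\Omega(Ln^2)$ samples \cite{YSJ}. How many samples can its NTK handle?

\paragraph{Main contributions.}
We answer this question, including the leading constant. Let all hidden layers have width $n\ge d$, let the weights be Gaussian with arbitrary variances, and let $n^{\gamma}\le L\le2^{n/2}$ for a fixed $\gamma>0$. Theorem \ref{thm:main} shows that the NTK passes from invertible to singular at
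\begin{equation}\label{eq:Nstar}
N_*=3\sqrt{2\pi}\;n^2\sqrt{\log n}\;\log\min(L,n).
\end{equation}
Thus depth multiplies the capacity $n^2$ of one layer by at most $3\sqrt{2\pi}\log^{3/2}n$, and it achieves this factor. A network of width $N^{0.49}$ has a singular NTK even if it has $N^{100}$ parameters.

Next, we allow arbitrary widths and any depth. Theorem \ref{thm:rank} shows that the weights of layer $l$ count towards the rank only with a factor of about $1/l$, which eventually becomes exponentially small. In particular, the position of a wide layer matters once the depth grows.

Finally, for i.i.d.\ data with $d=n$ and He's initialization, Theorem \ref{thm:eig} gives a quantitative lower bound for $N\le cn^2$ and all depths up to $2^{n/2}$. For $L\le n^{1-\gamma}$ and $n^{1+\gamma}\le N\le n^{2-\gamma}$ it is tight:
\[
\lmin(\bar K)=\Theta(n),\qquad\text{although}\qquad \bar K_{ii}=\Theta(Ln).
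\]

The proofs use some intermediate results that may be useful elsewhere:
\begin{itemize}
\item a deterministic bound on the rank of $J$ by the number of weights attached to neurons that change state on the data (Lemma \ref{lem:count});
\item a bound on the angle between two feature vectors that holds at all depths, including $L\gg n$ (Lemma \ref{lem:angles});
\item an anti-concentration inequality for activation vectors whose entries are weakly correlated but far from jointly independent (Lemma \ref{lem:escape}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
We write $n$ and $\bar n$ for the smallest and largest hidden width, and $\tau_l=\sum_{k=1}^l1/n_k$. For $v\ne0$, let $\hat v=v/\|v\|$. The entrywise product is $\circ$, and $\one_U$ is the indicator vector of $U\subseteq[N]$. The standard Gaussian density and tail are $\varphi$ and $\bar\Phi$. Logarithms are natural, and $\tilde{\mathcal O}$ hides powers of $\log(N\bar n)$. Constants $c,C$ may change from line to line and \emph{never depend on $L$}. ``W.h.p.'' means with probability $1-o(1)$ as $n\to\infty$, uniformly over the admissible $d,L,N$ and $X$.

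\paragraph{Frozen networks.}
Let $\Sigma_l(x)$ be the diagonal $0/1$ matrix of the neurons of layer $l$ that are active on $x$. The gradient with respect to $W_l$ is $f_{l-1}(x)b_l(x)^T$, where $b_L=1$ and $b_l=\Sigma_lW_{l+1}b_{l+1}$. The \emph{activation vector} $a\in\{0,1\}^N$ of a neuron records the samples on which it is active. If we hold all the matrices $\Sigma_l(x_i)$ fixed, the outputs
\[
x_i^TW_1\Sigma_1(x_i)W_2\cdots\Sigma_{L-1}(x_i)W_L
\]
become polynomials in the weights and the data. We call this the \emph{frozen network}. Its Jacobian with respect to the weights equals $J$ at the true weights and data.

\paragraph{Hermite expansion.}
Let $H_j$ be the orthonormal Hermite polynomials. If $\xi,\xi'$ are standard and jointly Gaussian with correlation $\varrho$, then $\E[H_j(\xi)\mid\xi']=\varrho^jH_j(\xi')$. The coefficients of $\one\{\cdot>t\}$ are $\mu_0(t)=\bar\Phi(t)$ and $\mu_j(t)=\varphi(t)H_{j-1}(t)/\sqrt j$. By hypercontractivity, a polynomial $F$ of degree $q$ in Gaussian variables satisfies $\|F\|_{L^K}\le(K-1)^{q/2}\|F\|_{L^2}$ for $K\ge2$.

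\paragraph{Weights and data.}
The weights are independent, with $(W_l)_{ij}\sim\mathcal N(0,\beta_l^2)$. Rescaling a layer preserves the activation vectors and only rescales columns of $J$. So the rank does not depend on the $\beta_l>0$, and we set $\beta_l=1$ in Sections \ref{sec:rank} and \ref{sec:main}. In these two sections the data are deterministic. We call $X$ \emph{$\delta$-separated} if $\|\hat x_i-\hat x_j\|\ge\delta$ for all $i\ne j$.

\section{Rank of the NTK for Arbitrary Widths and Depth}\label{sec:rank}
Let $C_0$ be a large absolute constant. For $u\ge1$, define
\begin{equation}\label{eq:omega}
\omega_l=C_0\Big(\frac1l+\frac un\Big)\min\big\{1,\;e^{C_0u-\tau_l/C_0}\big\}.
\end{equation}

\begin{theorem}[Rank of the NTK]\label{thm:rank}
Consider the network \eqref{eq:net} with any depth and any widths, and assume $u:=\log(eN\bar n)\le n/C_0$. Then, for every data set,
\[
\E\,\rank\bar K\le dn_1+C\sqrt u\sum_{l=1}^{L-1}\omega_l\,n_ln_{l+1}.
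\]
If all hidden widths equal $n$, this is at most $dn+Cn^2\log^{5/2}(Nn)$.
\end{theorem}

Let us note two consequences. First, for independent standard Gaussian labels, the best fit by the linearized network has expected squared error at least $N-\E\rank\bar K$. So for equal widths, $d\le n$ and $N\gg n^2\log^{5/2}N$, it explains a vanishing fraction of the label variance at every depth.

Second, take the architecture of \cite{NMM}: layer $k\ge2$ has width $m$, the other layers have width $n\le m$, and $d\le n$. For $k\le n$ the bound is $\tilde{\mathcal O}(n^2+mn/k)$, and for $k\ge Cnu$ it is $\tilde{\mathcal O}(n^2)$. For example, if $n\approx\log^2N$ and $k\approx\log^4N$, the rank is polylogarithmic in $N$ even when $m=N^{10}$. The constant-depth assumption of \cite{NMM} is therefore essential.

\subsection{Proof of Theorem \ref{thm:rank}}
For two nonzero inputs $x,x'$, let $\theta_l$ be the angle between $f_l(x)$ and $f_l(x')$, and let $r_l=2\sin(\theta_l/2)$. We set both to $0$ if one of the two vectors vanishes. The following lemma is proved in Appendix \ref{app:angles}.

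\begin{lemma}[Angles]\label{lem:angles}
(i) Let $1\le u\le n/C_0$. With probability at least $1-Ce^{-u}$, we have $\theta_{l-1}\le\omega_l$ for all $l\in[L-1]$.

(ii) Fix $\alpha,\delta>0$ and assume $r_0\ge\delta$. With probability at least $1-Ce^{-n^c}$, we have $r_{l-1}=(1+\mathcal O(n^{-\alpha/3}))\,3\pi/l$ for all $l\in[L-1]$ with $n^\alpha\le l\le n^{1-\alpha}$.
\end{lemma}

Small angles mean that most neurons have the same state on most inputs. A \emph{labelling} marks every hidden neuron as \emph{on}, \emph{off} or \emph{free}. An input \emph{respects} it if all the on neurons are active and all the off neurons are inactive. Let $m_l$ be the number of free neurons in layer $l$, and let $\nu_l$ be the number that are not off. Set $\nu_0=0$ and $\nu_L=1$. The weights between two on neurons have nonzero gradients, but the next lemma shows that they need not be counted.

\begin{lemma}[Counting]\label{lem:count}
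For any weights and any labelling, the gradients of the inputs that respect the labelling span a space of dimension at most
\[
R=dn_1+\sum_{l=1}^{L-1}m_l(\nu_{l-1}+\nu_{l+1}).
\]
\end{lemma}
\begin{proof}
Suppose that $R+1$ such inputs have independent gradients. Let $\Psi$ map the weights to the $R+1$ outputs of the frozen network. Its Jacobian is onto at one point, so its image contains an open set.

The map $\Psi$ does not depend on weights attached to off neurons. It is also invariant under $(W_l,W_{l+1})\mapsto(W_lG,G^{-1}W_{l+1})$ for any invertible $G$ that acts only on the on neurons of layer $l$, because $G$ commutes with every $\Sigma_l(x_i)$. Regard the output as an on neuron. The on-to-on blocks of $W_2,\dots,W_L$ then form a chain of linear maps. Every such chain has bases in which all its matrices have entries in $\{0,1\}$; this is the interval decomposition, the simplest case of Gabriel's theorem \cite{Gab}. Multiplying all the bases by one scalar, we may leave the basis of the output line unchanged.

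There are finitely many choices of these $0/1$ matrices. The other weights that affect $\Psi$ belong to $W_1$ or join a free neuron to a neuron that is not off, so there are at most $R$ of them. Hence the image of $\Psi$ is a finite union of polynomial images of $\RR^R$. It has measure zero in $\RR^{R+1}$, a contradiction.
\end{proof}

\begin{lemma}[Coarse labelling]\label{lem:label}
Let $1\le u\le n/C_0$ and $T=C\sqrt{u+\log\bar n}$. There is a labelling, depending only on the weights, such that:
(i) given the earlier layers, the neurons of layer $l$ are free independently, each with probability at most $T\omega_l$;
(ii) every fixed $x\neq0$ respects it with probability at least $1-Ce^{-u}$.
\end{lemma}
\begin{proof}
Fix an input $x_0\ne0$. A neuron of layer $l$ with weight vector $w$ is free if $|\langle w,\hat f_{l-1}(x_0)\rangle|\le T\omega_l$. Otherwise it is labelled by its state on $x_0$. If $f_{l-1}(x_0)=0$, the whole layer is off. This gives (i).

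For (ii), apply Lemma \ref{lem:angles}(i) to $x$ and $x_0$. Condition on the first $l-1$ layers, and suppose that both feature vectors are nonzero, at an angle $\theta\le\omega_l$. Let $w'$ be the projection of $w$ on a plane that contains them. The two states differ when $w'$ lies in a double wedge of probability $\theta/\pi$, and there $|\langle w,\hat f_{l-1}(x_0)\rangle|\le\theta\|w'\|$. So $x$ violates the label only if also $\|w'\|>T$, an independent event of probability $e^{-T^2/2}$. Further, exactly one of $f_l(x),f_l(x_0)$ vanishes with probability at most $n_l(\theta/\pi)2^{1-n_l}$. Once both vanish, no later label is violated. The total failure probability is thus at most
\[
Ce^{-u}+\sum_ln_l\omega_l\big(e^{-T^2/2}+2^{-n_l}\big).
\]
This is at most $Ce^{-u}$, because $\sum_l\omega_l/n_l\le C\int_0^\infty\min\{1,e^{C_0u-\tau/C_0}\}\,d\tau\le Cu$.
\end{proof}

Now take $u=\log(eN\bar n)$. The rank of $J$ is at most $R$ plus the number of samples that do not respect the coarse labelling. The latter number has mean $\mathcal O(1)$. Since $\E m_l\le C\sqrt u\,\omega_ln_l$ and $\omega_l$ decreases in $l$, the first claim of Theorem \ref{thm:rank} follows. For equal widths, $\sum_l\omega_l\le C(\log n+u^2)$, which gives the second. \qed

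\section{Sharp Threshold for Networks of Constant Width}\label{sec:main}
We now state our main result. Recall $N_*$ from \eqref{eq:Nstar}.

\begin{theorem}[Invertibility threshold]\label{thm:main}
Fix $\gamma,\delta,\eta\in(0,1)$. Let all hidden widths equal $n$, and let $2\le d\le n$ and $L\ge n^\gamma$.
\begin{enumerate}
\item[(i)] If $N\ge(1+\eta)N_*$, then for every $X$ we have $\lmin(\bar K)=0$ w.h.p.
\item[(ii)] If $N\le(1-\eta)N_*$ and $L\le2^{n/2}$, then for Lebesgue-almost every $\delta$-separated $X$ we have $\lmin(\bar K)>0$ w.h.p.
\end{enumerate}
\end{theorem}

The threshold depends neither on the input dimension nor on the geometry of the separated data. For instance, it applies to standard Gaussian samples in any dimension $C\log n\le d\le n$. Some exponential bound on $L$ is needed in (ii), since each layer maps a given input to zero with probability $2^{-n}$.

\begin{corollary}[No depth does better]\label{cor:any}
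Fix $\eta>0$, let all hidden widths equal $n$, and let $2\le d\le n$. If $N\ge(1+\eta)\,3\sqrt{2\pi}\,n^2\log^{3/2}n$, then for every depth and every data set, $\bar K$ is singular w.h.p.
\end{corollary}

The constant has a simple meaning. Write $\Lambda=\min(L,n)$ and
\[
N_*=nM_*,\qquad M_*=3\sqrt{2\pi}\,n\sqrt{\log n}\,\log\Lambda .
\]
About $M_*$ neurons take each of their two states on at least a $1/n$ fraction of the samples. Each of them has about $n/2$ incoming and $n/2$ outgoing weights that connect it to neurons that are always active. Lemma \ref{lem:count} says that only these weights count. To prove (ii), we show that almost every one of them adds a dimension.

\subsection{Activation vectors in the bulk}
Fix a small $\eps>0$ and put $\rho=n^{-\gamma\eps/3}$. The \emph{bulk} consists of the layers $\Lambda^\eps\le l\le\Lambda^{1-\eps}$.

\begin{lemma}\label{lem:bulk}
One can assign to each bulk neuron a \emph{level} $t\in\RR$, not depending on $X$, so that given the earlier layers the levels in layer $l$ are i.i.d.\ $\mathcal N(0,2l^2/9\pi^2)$. Let $X$ be $\delta$-separated, with $1\le N\le n^3$. Then w.h.p., for every bulk layer, the activation vector of each neuron has the following conditional law given the earlier layers:
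\begin{equation}\label{eq:model}
a_i=\one\{\xi_i>t_i\},\qquad t_i=(1+\mathcal O(\rho))\,t .
\end{equation}
Here $\xi$ is a centered Gaussian vector, independent of $t$, with unit variances and correlations $\mathcal O(\rho)$. The ratios $t_i/t$ are determined by the earlier layers, and the neurons of a layer are conditionally independent.
\end{lemma}
\begin{proof}
Add $n$ input coordinates, on which the data vanish, and extend $W_1$ by independent Gaussian rows. This does not change $\bar K$. The new basis vectors serve as auxiliary inputs. For a bulk layer $l$, let $\bar z$ be the mean of their normalized features in layer $l-1$, and let $e=\bar z/\|\bar z\|$ (any unit vector if this is undefined). The level of a neuron with weight vector $w$ is $t=-\sqrt2\,l\langle w,e\rangle/3\pi$.

Put $r=3\pi/l$ and $z_i=\hat f_{l-1}(x_i)$. By Lemma \ref{lem:angles}(ii) and a union bound, w.h.p.\ the normalized features of any two distinct inputs, real or auxiliary, have inner product $1-r^2/2+\mathcal O(\rho r^2)$. The same estimate then holds for $\|\bar z\|^2$ and $\langle z_i,\bar z\rangle$, and hence for $\langle z_i,e\rangle\langle z_j,e\rangle$. The vectors $y_i=z_i-\langle z_i,e\rangle e$ therefore satisfy
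\[
\langle y_i,y_j\rangle=\tfrac12r^2\big(\one\{i=j\}+\mathcal O(\rho)\big).
\]
Now $\langle w,z_i\rangle>0$ is equivalent to $\xi_i>t_i$, with $\xi_i=\langle w,\hat y_i\rangle$ and $t_i=-\langle w,e\rangle\langle z_i,e\rangle/\|y_i\|$.
\end{proof}

We will use two simple facts.
\begin{itemize}
\item[(F1)] The density of a level in layer $l$ is at most $3\sqrt\pi/2l$. It equals $(1-o(1))\,3\sqrt\pi/2l$ for $|t|\le10\sqrt{\log n}$.
\item[(F2)] Any bounded number of coordinates of $\xi$ have a joint density that is at most $1+\mathcal O(\rho)$ times the density of independent $\mathcal N(0,1+C\rho)$ variables. Also $\bar\Phi((1+\mathcal O(\rho))t)=(1+o(1))\bar\Phi(t)$ for $|t|\le10\sqrt{\log n}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}(i) and Corollary \ref{cor:any}}
Let $t_+=\sqrt{2(1+\eps)\log n}$. Label a bulk neuron as on if $t<-t_+$, off if $t>t_+$, and free otherwise. By (F1) and Chernoff's bound, w.h.p.\ the bulk has at most $(1+\eps)M_*$ free neurons, and $\nu_l\le(1/2+\eps)n$ in each bulk layer.

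Outside the bulk, use the coarse labelling with $u=\log\log n$, so that $T\le C\sqrt{\log n}$. The sum of $\omega_l$ over these layers is at most $C(\eps\log\Lambda+u^2)$. Hence w.h.p.\ they have at most $C\eps M_*$ free neurons, with $C$ independent of $\eps$. The term $dn_1$ and the two end layers of the bulk contribute $\mathcal O(n^2)$ to $R$. Altogether, $R\le(1+C\eps)N_*$ w.h.p.

Apply Lemma \ref{lem:bulk} to a single sample. Apart from an event of probability $o(1)$, the probability that it violates a label in the bulk is at most
\[
\sum_{l\le n}\frac{Cn}{l}\int_{t_+}^\infty\bar\Phi\big((1-C\rho)t\big)\,dt\le Cn^{-\eps/2}\log n .
\]
By Lemma \ref{lem:label}, it violates another label with probability $o(1)$. By Markov's inequality, w.h.p.\ only $o(N)$ samples fail to respect the labelling. Lemma \ref{lem:count} gives $\rank\bar K\le(1+C\eps)N_*+o(N)$, which is less than $N$ if $\eps$ is small. This proves (i).

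If $L<n^\gamma$, use the coarse labelling in all layers. The same argument gives $\rank\bar K\le C\gamma n^2\log^{3/2}n+o(N)$ w.h.p. For a small enough $\gamma$, this bound and (i) together prove the corollary. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}
We first reduce the claim to a question about activation vectors, using a genericity argument from \cite{SC,KMTM}. Call a choice of all the matrices $\Sigma_l(x_i)$ \emph{full} if the Jacobian of the frozen network has rank $N$ at \emph{some} weights and \emph{some} data. These need not produce the frozen activations. For a full choice, the Gram determinant of this Jacobian is a nonzero polynomial in the weights and the data. There are finitely many choices. So, for almost every $X$, almost surely none of these polynomials vanishes at the true weights. It suffices to show that the true activations are full w.h.p.

The plan is to split the samples into about $n$ groups of size about $M_*$, and to treat each group separately with the same $M_*$ neurons. Cut the bulk into five consecutive \emph{bands} at the layers
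\[
\Lambda^{2\eps},\quad\Lambda^{1-4\eps},\quad\Lambda^{1-3\eps},\quad\Lambda^{1-2\eps}.
\]
The neurons chosen in Steps 1--3 avoid the first two and the last two layers of each band, which affects none of the estimates. We expose the neurons one at a time, layer by layer. If \eqref{eq:model} fails at some layer, we declare all later trials successful; this costs $o(1)$ in probability, once. Constants may now depend on $\eps$. Put
\[
k=\lfloor(1/2-\eps)n\rfloor,\qquad M=\lfloor(1-2\sqrt\eps)M_*\rfloor,\qquad s=\lfloor(1-\eps)M\rfloor,
\]
and take $\eps$ small enough that $2k(1-\eps)s\ge N$ for large $n$.

\paragraph{Step 1: readers.}
By (F1), the expected number of neurons in band 2 with $\eps\le t^2/(2\log n)\le1-\eps$ is $(1-6\eps+o(1))(\sqrt{1-\eps}-\sqrt\eps)M_*$. For small $\eps$ there are w.h.p.\ at least $M$ of them. Call the first $M$ \emph{readers}. Let $D$ be the matrix whose columns are their activation vectors and the all-ones vector. The next lemma is proved in Appendix \ref{app:escape}.

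\begin{lemma}[Escaping a subspace]\label{lem:escape}
Fix $A>0$. Let $a\in\{0,1\}^v$ follow \eqref{eq:model}, with $v\le n\log^2n$ and a fixed $t>0$ such that $\eps\le t^2/(2\log n)\le1-\eps$. For large $n$, every subspace $V\subseteq\RR^v$ of codimension at least $n/\log n$ satisfies $\PP(a\in V)\le n^{-A}$.
\end{lemma}

Fix $G\subseteq[N]$ with $|G|\le s$, and follow the span of the columns of $D$ restricted to $G$, starting from the all-ones vector. While its codimension is at least $n/\log n$, each reader enlarges it except with conditional probability $n^{-A}$. (If $t<0$, apply the lemma to $\one-a$.) If the final codimension is at least $n/\log n$, then at least $\eps M$ readers have failed, which has probability at most $2^Mn^{-A\eps M}$. There are at most $n^{3M}$ sets $G$. With $A=4/\eps$, we get that w.h.p.
\begin{equation}\label{eq:uniform}
\rank D_G\ge|G|-n/\log n\qquad\text{for all }G\subseteq[N]\text{ with }|G|\le s,
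\end{equation}
where $D_G$ consists of the rows in $G$. We need this uniformity because half of the groups will depend on later layers.

\paragraph{Step 2: selectors.}
Suppose that $v>s$ samples are not yet covered. We accept the next neuron as a \emph{selector} if $|t|\le3\sqrt{\log n}$ and it is active on between $(1-\eps)s$ and $s$ of these samples. They then count as covered.

The levels with $1-2\eps/3\le v\bar\Phi(t)/s\le1-\eps/3$ form an interval inside $|t|\le3\sqrt{\log n}$. Its length is at least $c/\sqrt{\log n}$, since $|(\log\bar\Phi)'|\le C\sqrt{\log n}$ there. Given such a level, (F2) shows that the number of newly covered samples has mean $(1+o(1))v\bar\Phi(t)$ and variance $o(s^2)$. So a neuron in layer $l$ is accepted with conditional probability at least $c/(l\sqrt{\log n})$. Over any band, these bounds sum to at least $cn\sqrt{\log n}\gg k$. Thus w.h.p.\ a band supplies $k$ selectors, unless we stop earlier because at most $s$ samples remain.

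Take up to $k$ selectors from band 1, and then up to $k$ from band 3. Since $2k(1-\eps)s\ge N$, at most $s$ samples remain. Let $U_1,\dots,U_p$ be the sets on which the selectors are active, in order, and put $U_{p+1}=[N]$. The groups $G_j=U_j\setminus(U_1\cup\dots\cup U_{j-1})$ partition $[N]$ into at most $n$ sets of size at most $s$.

By \eqref{eq:uniform}, there is a set $B$ with $|B|\le n^2/\log n$, determined by the layers up to band 3, such that each $D_{G_j\setminus B}$ has independent rows. Consider the matrix with columns
\begin{equation}\label{eq:cols}
\one_{U_j}\circ a,\qquad j\in[p+1],\quad a\text{ a column of }D .
\end{equation}
Its rows outside $B$ are independent. Indeed, in a vanishing combination of them, the columns with $j=1$ force the coefficients on $G_1$ to be zero, those with $j=2$ then do the same on $G_2$, and so on.

\paragraph{Step 3: the remaining samples.}
Repeat the selection in band 4, now covering only $B$ and with $s'=\lceil4n/\log n\rceil$ in place of $s$. W.h.p.\ this gives sets $U'_1,\dots,U'_{p'}$ with $p'\le k$. Together with $U'_{p'+1}=[N]$, they split $B$ as above into groups $G'_j$ of size at most $s'$.

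By (F1), band 5 has w.h.p.\ at least $cn\log n$ neurons with $|t|\le1$. These are the readers of band 5, and their activation vectors form a matrix $D'$. Fix a group $G'_j$, and let $\Gamma$ be the correlation matrix of $\xi$ on it. For a large constant $q$, Gershgorin's theorem gives $\Gamma^{\circ m}\succeq I/2$ for all $m\ge q$. Given $t$, the Hermite expansion yields
\[
\E\,aa^T=\sum_{m\ge0}\mathrm{diag}(\mu_m(t_i))\,\Gamma^{\circ m}\,\mathrm{diag}(\mu_m(t_i))\succeq cI
\]
on this group, because $\sum_{m\ge q}\mu_m(\cdot)^2$ is continuous and positive on $[-2,2]$.

Let $P$ project onto the orthogonal complement of the current column span. Since $\|Pa\|^2\le s'$, we have $\PP(Pa\ne0)\ge c\rank(P)/s'$. So each reader multiplies the expected codimension by at most $1-c/s'$. After $cn\log n$ readers it is at most $s'e^{-c\log^2n}$. W.h.p., then, every $D'_{G'_j}$ has independent rows. As in Step 2, the rows in $B$ are independent in the matrix with columns
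\begin{equation}\label{eq:cols2}
\one_{U'_j}\circ a,\qquad j\in[p'+1],\quad a\text{ a column of }D' .
\end{equation}

\paragraph{Step 4: wiring.}
We now choose weights and data at which the frozen Jacobian contains \eqref{eq:cols} and \eqref{eq:cols2}. Two more events hold w.h.p. First, each bulk layer has at least $k+4$ neurons with $t<-10\sqrt{\log n}$, and by a union bound all of these are active on all samples. None of them is a reader or a selector. Second, each sample has at least two active neurons in each hidden layer; this fails with probability at most $NL(n+1)2^{-n}$.

Join always-active neurons of consecutive bulk layers by weights equal to one, to form $k+3$ disjoint paths through the bulk. We call them two \emph{sources}, one \emph{sink} and $k$ \emph{wires}. Cut the wires between bands 3 and 4. Add one unused always-active neuron of band 2 to the readers; it provides the all-ones column of $D$. Give each selector and reader one incoming and one outgoing weight equal to one, as follows:
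\begin{center}
\begin{tabular}{lll}
neuron & reads from & writes to\\\hline
$j$-th selector of band 1 & first source & wire $j$\\
reader of band 2 & first source & sink\\
$j$-th selector of band 3 & wire $j$ & sink\\
$j$-th selector of band 4 & second source & wire $j$\\
reader of band 5 & second source & sink
\end{tabular}
\end{center}
All other weights inside the bulk are zero.

Only the sink is connected to the layer after the bulk. Set its outgoing weights, and all later weights, to one. The output on sample $i$ is then $\kappa_i>0$ times the final value of the sink.

Only the sources are connected to the layer before the bulk. For each $i$, the frozen map from the input to the two sources is linear. It has rank two for some weights, as one sees by following two disjoint active paths. Generic weights therefore give rank two for all $i$ at once. Fix such weights, and choose the data so that the sources carry $\one\{i\notin B\}$ and $\one\{i\in B\}$.

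Divide row $i$ of the Jacobian by $\kappa_i$, and consider a reader of band 2 with activation vector $a$. For a sample $i\notin B$, the derivative with respect to the weight
\begin{itemize}
\item from wire $j$ to the reader is $a_i$ times the state of the $j$-th selector of band 1;
\item from the reader to wire $j$ is $a_i$ times the state of the $j$-th selector of band 3;
\item from the first source to the reader is $a_i$.
\end{itemize}
For $i\in B$ these derivatives vanish. We have obtained the columns \eqref{eq:cols}, set to zero on $B$. In the same way, the incoming weights of the readers of band 5 give the columns \eqref{eq:cols2}, set to zero outside $B$. By Steps 2 and 3, the frozen Jacobian has rank $N$. \qed

\section{Smallest Eigenvalue at Large Depth}\label{sec:eig}
Theorem \ref{thm:main}(ii) does not say how large $\lmin(\bar K)$ is. We now give a bound that holds for $N$ up to $cn^2$, which is within a factor $\mathcal O(\log^{3/2}n)$ of the threshold. We use the centered data model of \cite{NMM}.

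\begin{assumption}\label{ass:data}
The samples are i.i.d., with $\E x=0$ and $\E\|x\|^2=\Theta(d)$. Every $1$-Lipschitz $F$ satisfies $\PP(|F(x)-\E F(x)|>t)\le2e^{-ct^2}$ for all $t>0$.
\end{assumption}

\begin{theorem}[Smallest eigenvalue]\label{thm:eig}
Let $d$ and all hidden widths equal $n$, let $\beta_l^2=2/n$, and let Assumption \ref{ass:data} hold. If $2\le L\le2^{n/2}$ and $N\le cn^2$, then w.h.p.
\begin{equation}\label{eq:eig}
\lmin(\bar K)\ge c\,n\,\frac{\log(n^2/N)}{\log n}\,\min_{i}\|b_1(x_i)\|^2 .
\end{equation}
If moreover $L\le n^{1-\gamma}$ and $n^{1+\gamma}\le N\le n^{2-\gamma}$ for a fixed $\gamma>0$, then w.h.p.\ $\lmin(\bar K)=\Theta(n)$ and $\bar K_{ii}=\Theta(Ln)$ for all $i$.
\end{theorem}

At fixed depth, the upper bounds of \cite{NMM,BAM} come from a diagonal entry of $\bar K$. Here that estimate loses a factor $L$: all the layers together do no better than the first one alone.

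The lower bound uses very little about the later layers. The vector $b_1(x)$ is spread over many coordinates and vanishes on the inactive neurons. We show that this alone keeps $x\otimes b_1(x)$ far from any fixed subspace of dimension $cn^2$. A subsampling argument then converts these distances into an eigenvalue bound. The details are in Appendix \ref{app:eig}.

\section{Further Related Work}
Bounds on the smallest NTK eigenvalue for arbitrary spherical data are given in \cite{KMM}, again with a wide layer. For depth comparable to width, moments of the NTK entries are computed in \cite{HN1,SK}; these do not determine the rank.

The rank of $J$ is studied as the (batch) functional dimension in \cite{GLMW,GLR}. The work \cite{GLR} constructs parameters without hidden symmetries, lists mechanisms that lower the rank, and finds experimentally that a deficit becomes more likely with depth. In \cite{SC,KMTM}, full rank is derived from activation patterns and generic data, using the weights of a single layer. Our proof of Theorem \ref{thm:main}(ii) starts from their idea, but it must combine polynomially many layers and use the patterns that random weights really produce. To our knowledge, it was not known that the rank at initialization is a vanishing fraction of the parameter count for polynomial depth, nor that it exceeds the size of one layer by an unbounded factor.

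Balduzzi et al.\ \cite{Bal} observed that many neurons in deep layers are always active or always inactive. The rate $3\pi/l$ for the angle is known at infinite width \cite{CS,HDR}. Finite-width versions appear in \cite{BGW,JN,MP}, and martingale arguments for the angle go back at least to \cite{BGW}. Lemma \ref{lem:angles}(ii) is a variant of those results, and the eventual exponential decay is predicted by the approximation in \cite{JN}. We include proofs because we need tail bounds at all depths. The removal of low Hermite degrees in Appendix \ref{app:escape} follows a classical method for Gaussian sequences \cite{Arc}. The subsampling in Appendix \ref{app:eig} is in the spirit of restricted invertibility \cite{BT}.

\section{Conclusions and Open Problems}
For deep ReLU networks with Gaussian weights, invertibility of the NTK is decided by the number of weights attached to neurons that change state on the data. This number grows only logarithmically with depth, and it saturates when the depth reaches the width.

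Our results concern the initialization. They limit lazy training, but they do not exclude that gradient descent moves far enough to make more neurons change state. Whether it does so is an interesting question. We also leave open the size of $\lmin(\bar K)$ for $cn^2\le N\le N_*$, the sharp threshold for $L=n^{o(1)}$, and which data-independent initializations make the NTK well conditioned on $\Omega(Ln^2)$ samples.

\begin{thebibliography}{99}\small
\bibitem{Arc} M. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 1994.
\bibitem{Bal} D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. Ma, B. McWilliams. The shattered gradients problem. \emph{ICML}, 2017.
\bibitem{BAM} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{BT} J. Bourgain, L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 1987.
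\bibitem{BGW} S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. \emph{ICLR}, 2021.
\bibitem{COB} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{CS} Y. Cho, L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{Gab} P. Gabriel. Unzerlegbare Darstellungen I. \emph{Manuscripta Math.}, 1972.
\bibitem{GLMW} J. E. Grigsby, K. Lindsey, R. Meyerhoff, C. Wu. Functional dimension of feedforward ReLU neural networks. arXiv:2209.04036.
\bibitem{GLR} J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. \emph{ICML}, 2023.
\bibitem{HN1} B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. \emph{ICLR}, 2020.
\bibitem{HN2} B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.}, 2020.
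\bibitem{HDR} S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem{JGH} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{JN} C. Jakub, M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. \emph{JMLR}, 2024.
\bibitem{KMM} K. Karhadkar, M. Murray, G. Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. \emph{NeurIPS}, 2024.
\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran, G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510.
\bibitem{MP} S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.
\bibitem{MZ} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.}, 2022.
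\bibitem{NMM} Q. Nguyen, M. Mondelli, G. Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. \emph{ICML}, 2021. arXiv:2012.11654.
\bibitem{SK} M. Seleznova, G. Kutyniok. Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization. \emph{ICML}, 2022.
\bibitem{SC} D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{YSJ} C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section \ref{sec:rank}}\label{app:angles}
We first treat one layer. Let $v_1,v_2$ be unit vectors at angle $\theta>0$ and distance $r$, and let $W$ be a standard Gaussian matrix with $m$ columns. Let $\theta'$ be the angle between the vectors $y_i=\sqrt{2/m}\,\sigma(W^Tv_i)$, set to $0$ if one of them vanishes, and let $r'=2\sin(\theta'/2)$.

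\begin{lemma}\label{lem:one}
(i) There is a function $h:(0,2]\to[c,C]$ with $h(r)=1/(3\pi)+\mathcal O(r)$, and a random variable $\zeta$ with $\E e^{p\zeta}\le e^{Cp^2/m}$ for $1\le|p|\le cm$, such that with probability at least $1-Ce^{-cm}$,
\[
1/r'=e^{-\zeta}\big(1/r+h(r)\big).
\]
(ii) If $\theta\le\pi/2$, then $\E\sqrt{\theta'}\le e^{-c/m}\sqrt\theta$.
\end{lemma}
\begin{proof}
(i) By the arc-cosine formula \cite{CS},
\[
\phi^2:=\E\|y_1-y_2\|^2=r^2-\tfrac2\pi(\sin\theta-\theta\cos\theta).
\]
The function $h(r)=1/\phi-1/r$ is continuous and positive on $(0,2]$, and Taylor expansion gives $h(r)=1/(3\pi)+\mathcal O(r)$. In particular $\phi\ge cr$. Put
\[
A=\|y_1\|^2,\quad B=\|y_2\|^2,\quad Q=\|y_1-y_2\|^2/\phi^2,\quad\Delta=(A-B)/\phi .
\]
Since $\sigma$ is $1$-Lipschitz, $Y=(A-1,B-1,Q-1,\Delta)$ is an average of $m$ i.i.d.\ centered vectors with bounded sub-exponential norm. By Bernstein's inequality,
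\begin{equation}\label{eq:bern}
\PP(\|Y\|>y)\le Ce^{-cmy^2}\qquad(0\le y\le1/4).
\end{equation}
On the event $\mathcal E=\{\|Y\|\le1/4\}$, the cosine rule gives
\[
\frac{r'^2}{\phi^2}=\frac{Q-\Delta^2/(\sqrt A+\sqrt B)^2}{\sqrt{AB}} .
\]
Thus $\log(r'/\phi)=\lambda(Y)+\mathcal O(\|Y\|^2)$ on $\mathcal E$, for a fixed linear form $\lambda$. Let $\zeta=\log(r'/\phi)$ on $\mathcal E$, and $\zeta=\lambda(Y)$ otherwise. For $|p|\le cm$ we have $\E e^{2p\lambda(Y)}\le e^{Cp^2/m}$. Integrating \eqref{eq:bern} gives $\E\exp(C|p|\,\|Y\|^2\one_{\mathcal E})\le e^{C'|p|/m}$. Cauchy--Schwarz finishes the proof of (i).

(ii) We first show that $\E\theta'\le\theta$. Let $v(t)$ be the unit-speed arc from $v_1$ to $v_2$, and let $y(t)=\sigma(W^Tv(t))$. For fixed $t$, the vectors $W^Tv(t)$ and $W^T\dot v(t)$ are independent and standard Gaussian. Given that $j$ neurons are active, the speed of $\hat y(t)$ is a ratio $\chi_{j-1}/\chi_j$ of independent chi variables. Its mean is $1$ for $j\ge2$, and it is $0$ for $j=1$. So the expected length of the path $\hat y$, on the set where it is defined, is $\theta(1-(m+1)2^{-m})$.

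This length bounds $\theta'$ unless $y(0)\ne0$ and $y$ vanishes later. In that case some neuron switches off at a time when all the others are inactive. This has probability at most $m(\theta/2\pi)2^{1-m}$, and always $\theta'\le\pi/2$. Adding the two contributions gives $\E\theta'\le\theta$.

To gain a factor, we use a change of measure of Hammersley--Chapman--Robbins type. Write $v_{1,2}=\cos(\theta/2)e_1\pm\sin(\theta/2)e_2$. By homogeneity, $\theta'$ is a fixed function of $(W^Te_1,\tan(\theta/2)W^Te_2)$. Let $\kappa^2=1-(2m)^{-1/2}$, and define $\tilde\theta$ by $\tan(\tilde\theta/2)=\kappa\tan(\theta/2)$. The likelihood ratio $Z$ of this pair under $\tilde\theta$, relative to $\theta$, has $\E Z^2=(1-1/(2m))^{-m/2}\le2$. The first step, applied to $\tilde\theta$, gives $\E[Z\sqrt{\theta'}]\le\sqrt{\tilde\theta}$. Hence
\[
c\sqrt{\theta/m}\le\sqrt\theta-\sqrt{\tilde\theta}\le\E\big[Z(\sqrt\theta-\sqrt{\theta'})\big]\le\big(2\,\E(\sqrt\theta-\sqrt{\theta'})^2\big)^{1/2}.
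\]
Therefore $2\sqrt\theta\,\E\sqrt{\theta'}=\theta+\E\theta'-\E(\sqrt\theta-\sqrt{\theta'})^2\le(2-c/m)\theta$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:angles}}
We may assume $r_0>0$. Let $\zeta_l$ be the variable of Lemma \ref{lem:one}(i) for layer $l$ (zero if $r_{l-1}=0$), and let $S_l=\zeta_1+\dots+\zeta_l$. As long as no exceptional event of that lemma has occurred,
\begin{equation}\label{eq:unroll}
\frac1{r_l}=\frac{e^{-S_l}}{r_0}+\sum_{j=0}^{l-1}e^{S_j-S_l}h(r_j).
\end{equation}
For $1\le|p|\le cn$, the process $\exp(pS_l-Cp^2\tau_l)$ is a supermartingale. The maximal inequality for nonnegative supermartingales gives, for $j<j'$ and $1\le p\le cn$,
\begin{equation}\label{eq:ville}
\PP\Big(\max_{j\le l\le j'}|S_l-S_j|>y\Big)\le2\exp\big(-py+Cp^2(\tau_{j'}-\tau_j)\big).
\end{equation}

(i) Let $C_1$ be a large constant. Split the layers with $\tau_l\le C_1u$ into $\mathcal O(u^2)$ consecutive blocks, over each of which $\tau$ increases by between $1/u$ and $2/u$ (the last block may be shorter). By \eqref{eq:ville} with $p=u$, the process $S$ oscillates by $\mathcal O(1)$ on every block, except with probability $Cu^2e^{-2u}$. The exceptional events of these layers have total probability at most $Cu\max_ln_le^{-cn_l}\le Ce^{-u}$.

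Any $\lfloor n/u\rfloor$ consecutive layers meet at most three blocks. Keeping the last $\min(l,\lfloor n/u\rfloor)$ terms of \eqref{eq:unroll}, we get
\[
\theta_l\le C\Big(\frac1{l+1}+\frac un\Big)\qquad\text{whenever }\tau_l\le C_1u .
\]
If there are further layers, let $l_0=\lceil n/u\rceil$, so that $\tau_{l_0}\le2$ and $\theta_{l_0}\le Cu/n$. Hidden features are nonnegative, so $\theta_l\le\pi/2$ for $l\ge1$. By Lemma \ref{lem:one}(ii), $(e^{c\tau_l}\sqrt{\theta_l})_{l\ge1}$ is a supermartingale. Except with probability $e^{-u}$, we thus have $\theta_l\le\theta_{l_0}e^{2u-2c(\tau_l-2)}$ for all $l\ge l_0$. For $\tau_l>C_1u$ this is at most $C(u/n)e^{-c\tau_l}$. The two bounds give (i) when $C_0$ is large.

(ii) Apply \eqref{eq:ville} to the layers $l\le n^{1-\alpha}$, with $p=n^{\alpha/2}$ and $y=n^{-\alpha/3}$. With the stated probability, $|S_l|\le n^{-\alpha/3}$ and \eqref{eq:unroll} holds in all these layers. It first gives $r_j\le C/(j+1)$. Substituting this into $h(r_j)$ gives
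$1/r_l=(1+\mathcal O(n^{-\alpha/3}))\big(l/3\pi+\mathcal O(\log(l+1))\big)$, which implies (ii). \qed

\section{Missing Proofs from Section \ref{sec:main}}\label{app:escape}
\subsection*{Proof of Lemma \ref{lem:escape}}
Let $P$ be the orthogonal projection onto $V^\perp$, and let $p=\bar\Phi(t)$, so that $n^{\eps-1}/\log n\le p\le n^{-\eps}$. Fix an even constant $K$, and then a constant $q$ with $\rho^qv^{2K}\le1$. In this proof $\lesssim$ hides constants and powers of $\log n$, which may depend on $K$ and $q$.

Write $a_i=\pi_i+\psi_i$, where $\pi_i$ is the part of the Hermite expansion in $\xi_i$ of degree less than $q$. The formula for $\mu_j$ gives $|\mu_j(t_i)|\lesssim p$ for $j<q$, and so $|\pi_i|\lesssim p(1+|\xi_i|)^q$. Consider distinct indices $i_1,\dots,i_m$ and positive exponents with sum at most $4K$. By (F2),
\begin{equation}\label{eq:mom1}
\E\prod_{j=1}^m|\psi_{i_j}|^{k_j}\lesssim p^m .
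\end{equation}
If the exponents sum to at most $2K$ and $k_1=1$, we also have
\begin{equation}\label{eq:mom2}
\Big|\E\prod_{j=1}^m\psi_{i_j}^{k_j}\Big|\lesssim\rho^q .
\end{equation}
Indeed, the projection of $\xi_{i_1}$ on the span of $\xi_{i_2},\dots,\xi_{i_m}$ has standard deviation $\mathcal O(\rho)$. As $\psi_{i_1}$ contains only degrees at least $q$, its conditional expectation given these variables has $L^2$ norm $\mathcal O(\rho^q)$. Cauchy--Schwarz and \eqref{eq:mom1} now give \eqref{eq:mom2}.

We bound the $L^K$ norms of
\[
Z_1=\sum_{i\ne j}P_{ij}\psi_i\psi_j,\quad Z_2=\sum_iP_{ii}\psi_i,\quad Z_3=\sum_iP_{ii}(\pi_i-\E\pi_i),\quad Z_4=\sum_i\pi_i^2 .
\]
Expand $\E Z_1^K$. By \eqref{eq:mom2}, the terms in which some index occurs exactly once contribute $\lesssim1$ in total. Group the other terms by their pattern of equal indices. A pattern is a loopless multigraph with $K$ edges and $m\le K$ vertices, and there are $\mathcal O(1)$ patterns. We have $|P_{ij}|\le1$ and $\sum_j|P_{ij}|\le\sqrt v$. For a connected component with $m'\ge2$ vertices, summation along a spanning tree bounds the sum of $\prod|P_{ij}|$ over its indices by $v^{(m'+1)/2}\le v^{3m'/4}$. By \eqref{eq:mom1}, a pattern thus contributes $\lesssim(pv^{3/4})^m$. Hence $\|Z_1\|_{L^K}\lesssim1+pn^{3/4}$.

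In $\E Z_2^K$, a term in which no index occurs exactly once has at most $K/2$ distinct indices. So $\|Z_2\|_{L^K}\lesssim\sqrt{pn}$. The variable $Z_3$ is a centered polynomial of degree less than $q$ with variance $\lesssim p^2(v+v^2\rho)$. Hypercontractivity gives $\|Z_3\|_{L^K}\lesssim pn\sqrt\rho$. Finally, $\|Z_4\|_{L^K}\lesssim p^2n$ by the triangle inequality. All four norms are $\lesssim pn^{1-c_1}$, where $c_1=\gamma\eps/6$ does not depend on $K$.

Suppose that $Pa=0$. Then $\sum_iP_{ii}\psi_i^2+Z_1=\|P\psi\|^2=\|P\pi\|^2\le Z_4$. Since $a_i=a_i^2\le2\psi_i^2+2\pi_i^2$, we obtain
\[
\sum_iP_{ii}\,\E a_i+Z_2+Z_3=\sum_iP_{ii}a_i\le2|Z_1|+4Z_4 .
\]
The first sum is at least $pn/(2\log n)$. So some $|Z_j|$ is at least $pn/(16\log n)$. By Markov's inequality this has probability $\lesssim n^{-c_1K}$. Take $K>A/c_1$. \qed

\section{Missing Proofs from Section \ref{sec:eig}}\label{app:eig}
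Assumption \ref{ass:data} implies that $\E xx^T\preceq CI$, and that $\|x\|^2=\Theta(n)$ with probability $1-Ce^{-cn}$. Let $\alpha>0$ be a small constant, and set $m=\lfloor\alpha^2n\rfloor$ and $R=\lfloor\alpha^2nm\rfloor$. Let $b(x)$ consist of the first $m$ coordinates of $b_1(x)$. Call $x$ \emph{good} if $\|b\|^2\ge(m/2n)\|b_1\|^2>0$ and at least $m/8$ coordinates satisfy $|\hat b_j|\ge m^{-1/2}$. Put $\psi(x)=x\otimes\hat b(x)$, or $0$ if $b(x)=0$.

\paragraph{Law of the backward vectors.}
We use a symmetry from \cite{HN2}. Fix $x\neq0$ and an activation pattern with no empty layer. Negating all incoming and outgoing weights of a neuron preserves the law of the weights. In the frozen network, it flips the sign of that neuron's pre-activation, keeps the other pre-activations, and keeps all $|b_{l,j}|$. Almost surely, exactly one choice of these signs realizes the pattern. Hence, up to an event of probability $L2^{-n}$, the variables $|b_{l,j}(x)|$ have the same joint law as if the neurons were switched by independent fair coins.

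In that model, $b_l/\|b_{l+1}\|$ has i.i.d.\ coordinates, each the product of a fair $0/1$ coin and a $\mathcal N(0,2/n)$ variable, independently over $l$. By Bernstein's inequality, $x$ is good with probability $1-Ce^{-cn}$.

\begin{lemma}[Distance to a subspace]\label{lem:dist}
If $\alpha$ is small enough, then w.h.p.\ over $W_1$ the following holds for all values of the other weights. For every subspace $V\subseteq\RR^n\otimes\RR^m$ of dimension at most $R$,
\[
\PP_x\big(x\text{ is good and }\mathrm{dist}(\psi(x),V)\le c\sqrt n\big)\le Ce^{-cn}.
\]
\end{lemma}
\begin{proof}
In this proof the constants do not depend on $\alpha$. Let $P$ project onto $V$. The quadratic form $y\mapsto\sum_{i=1}^n\|P(e_i\otimes y)\|^2$ on $\RR^m$ has trace at most $R$. Its eigenvectors with eigenvalue above $\alpha n$ therefore span a space $U$ with $\dim U\le\alpha m$.

For a unit vector $y\perp U$, the function $x\mapsto\|P(x\otimes y)\|$ is $1$-Lipschitz, and its second moment is at most $C\alpha n$. By concentration and a $1/2$-net, except with probability $2\cdot5^me^{-\alpha n}$,
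\begin{equation}\label{eq:perp}
\|P(x\otimes y)\|\le C\sqrt{\alpha n}\qquad\text{for all unit }y\perp U .
\end{equation}

Next we show that $\hat b(x)$ is far from $U$. W.h.p.\ $\|W_1\|_{\rm op}\le4$, and by Bernstein's inequality every column $w_j$ satisfies $\E_x\langle w_j,x\rangle^2\ge c$. The variable $\langle w_j,x\rangle$ is centered and has bounded fourth moment. So the H\"older and Paley--Zygmund inequalities give $\E_x\min\{1,\sigma(-\langle w_j,x\rangle)\}\ge c_2$ for a constant $c_2\in(0,1]$. Fix $I\subseteq[m]$ with $|I|\ge m/16$. The sum of these functions over $j\in I$ is $4\sqrt m$-Lipschitz, and it is at most the number of inactive neurons in $I$. Hence
\begin{equation}\label{eq:inactive}
\PP_x(\text{at most $c_2m/32$ neurons of $I$ are inactive})\le2e^{-c_3m}.
\end{equation}

Define $c_1$ by $16c_1^2=c_2/32$, and take a $c_1$-net of the unit ball of $U$ with at most $(3/c_1)^{\alpha m}$ points. Suppose that $x$ is good and $\mathrm{dist}(\hat b,U)\le c_1$. Then some net point $y$ has $\|y-\hat b\|\le2c_1$, so $|y_j-\hat b_j|\ge1/(2\sqrt m)$ for at most $c_2m/32$ indices. The set $I=\{j:|y_j|\ge1/(2\sqrt m)\}$ therefore has at least $m/16$ elements. It contains at most $c_2m/32$ inactive neurons, since $\hat b$ vanishes on those. By \eqref{eq:inactive} and a union bound over the net, this has probability at most $2e^{-c_3m/2}$ for small $\alpha$.

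Outside these events, a good $x$ admits a unit $y\perp U$ with $\langle\hat b,y\rangle\ge c_1$. By \eqref{eq:perp},
\[
\|x\|\,\mathrm{dist}(\psi,V)\ge\langle\psi-P\psi,x\otimes y\rangle\ge c_1\|x\|^2-C\sqrt{\alpha n}\,\|x\| .
\]
For small $\alpha$ this proves the lemma.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:eig}}
\emph{Lower bound.} Draw $R$ samples instead of $N$. By Lemma \ref{lem:dist}, w.h.p.\ they are all good, and each $\psi(x_i)$ is at distance at least $c\sqrt n$ from the span of the others. Their Gram matrix $G$ then satisfies $(G^{-1})_{ii}\le1/(c^2n)$. Let $\Pi$ project onto its eigenspaces with eigenvalue at most $\lambda c^2n$. Since $\Pi\preceq\lambda c^2nG^{-1}$, we have $\Pi_{ii}\le\lambda$.

Let $S$ contain each index independently with probability $q=2N/R$. The matrix Chernoff bound \cite[Theorem 1.1]{Tro} concerns sums of independent p.s.d.\ $R\times R$ matrices of norm at most $\lambda$. If the mean of the sum has norm at most $q<y$, the sum has norm at least $y$ with probability at most $R(eq/y)^{y/\lambda}$. Thus
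\[
\PP\Big(\Big\|\sum_{i\in S}\Pi e_ie_i^T\Pi\Big\|_{\rm op}\ge\frac12\Big)\le R(2eq)^{1/(2\lambda)}=\frac1R\qquad\text{for }\lambda=\frac{\log(1/(2eq))}{4\log R}.
\]
Outside this event, every unit vector $z$ supported on $S$ has $\|\Pi z\|^2\le1/2$, and so $z^TGz\ge\lambda c^2n/2$.

We have $|S|\ge N$ with probability at least $1/2$. Given this, the first $N$ samples of $S$ are i.i.d.\ and independent of the weights. So the same bound holds w.h.p.\ for the Gram matrix of $\psi(x_1),\dots,\psi(x_N)$. Finally, $\|b(x_i)\|\psi(x_i)$ is part of the $i$-th row of $J$, and $\|b(x_i)\|^2\ge c\|b_1(x_i)\|^2$. This proves \eqref{eq:eig}.

\emph{Norms.} Now let $L\le n^{1-\gamma}$. The ratio $\|f_l(x)\|^2/\|x\|^2$, and $\|b_l(x)\|^2$ in the coin model, are products of at most $L$ independent copies of the variable $A$ from Lemma \ref{lem:one}. The proof of Lemma \ref{lem:one}(i) applies equally to $\log A$. By \eqref{eq:ville} with $p=n^{\gamma/2}$, w.h.p.\ these products lie in $[1/2,2]$ for all samples and layers. Hence $\bar K_{ii}=\Theta(Ln)$, and \eqref{eq:eig} gives $\lmin(\bar K)=\Omega(n)$ for $N\le n^{2-\gamma}$.

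\emph{Upper bound.} Use the coarse labelling with $u=\log^2n$ and a unit vector $x_0$. W.h.p.\ all the samples respect it, and their angles to $x_0$ satisfy $\theta_l\le C/(l+1)$. The number $F$ of free neurons has mean $\tilde{\mathcal O}(n)$, so $F+1\le N/2$ w.h.p.

By \eqref{eq:bern}, w.h.p.\ each layer $l$ changes $\log(\|f_l(x_i)\|/\|f_l(x_0)\|)$ by $\mathcal O(r_{l-1}\log n/\sqrt n)$. The total change is $\mathcal O(\log^2n/\sqrt n)$. Consequently,
\[
\sum_{l=0}^{L-1}\big\|f_l(x_i)-\|x_i\|f_l(x_0)\big\|^2\le Cn\sum_{l=0}^{L-1}\Big(\frac1{(l+1)^2}+\frac{\log^4n}n\Big)=\mathcal O(n).
\]
So $\|J-J'\|_F^2=\mathcal O(Nn)$, where $J'$ has rows $\big(\|x_i\|f_{l-1}(x_0)b_l(x_i)^T\big)_{l\in[L]}$.

For an input that respects the labelling, $b_{l,j}$ equals $0$ at an off neuron and $(W_{l+1}b_{l+1})_j$ at an on neuron. Thus $(b_l)_{l\in[L]}$ is a fixed linear function of $b_L$ and of its $F$ free coordinates. It follows that $\rank J'\le F+1\le N/2$. The $\lceil N/2\rceil$ smallest eigenvalues of $\bar K$ therefore sum to $\mathcal O(Nn)$, and $\lmin(\bar K)=\mathcal O(n)$. \qed

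\end{document}
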